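# Which Sparsity Patterns Allow Avoiding Communication in Computing Krylov Subspaces?

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask for which sparse $n$-by-$n$ matrices $A$ the basis $[Ax,\dots,A^kx]$ can be computed in a number of communication rounds that does not grow with $k$. Ghost-zone algorithms do this for meshes, but in other graphs the ghost zones can grow exponentially with $k$.

We answer the question for every class of sparsity patterns that is closed under taking subgraphs. In our model, algorithms are linear in $x$, arithmetic is exact, and precomputation on $A$ is free. A round may include reductions and broadcasts, and each of at most $n$ processors owns and exchanges $(k\log n)^{O(1)}$ vector entries. We prove that a constant number of rounds suffices if and only if the class has separators of size $O(n^{1-\delta})$ for some $\delta>0$. In that case one round suffices. The lower bound allows arbitrary cancellation.

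For algorithms without cancellation the gap is nearly as large as possible: a class without such separators contains patterns that need $k^{1-\epsilon}$ rounds. The same condition governs a sequential machine with $(k\log n)^{O(1)}$ words of fast memory. With such separators, a polynomial in $A$ of degree $k$ can be applied in two passes over $A$. Without them, cancellation-free algorithms must move $k^{1-\epsilon}n$ words on some patterns of degree 3.

## 1 Introduction

The goal of this paper is to identify the sparse matrices for which $k$ steps of a Krylov method can share the communication of a bounded number of steps. We study the matrix powers kernel $[Ax,\dots,A^kx]$. Its conventional implementation communicates $k$ times on a parallel machine, and reads $A$ from slow memory $k$ times on a sequential one.

Demmel, Hoemmen, Mohiyuddin and Yelick [5] reduce both counts to about one when $A$ is mesh-like. Their algorithms PA1, PA2, SA1 and SA2 work with the *ghost zone* of a block of rows, meaning all vertices within distance $k$ of it. In a $d$-dimensional mesh this overhead is negligible once a block has many more than $k^d$ rows. In other graphs it can be ruinous: in a complete binary tree, every ghost zone is the whole matrix once $k\ge2\log_2n$.

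Large ghost zones rule out those algorithms, but they do not rule out algorithms that reorganize the arithmetic. Such reorganizations are known for particular structures [17, 19, 21], while the lower bounds in [14, 23] apply only to the conventional dependency graph. This leaves open which patterns make communication unavoidable.

We show that the size of separators decides the matter. A class $\mathcal C$ of graphs has **small separators** if there are constants $\kappa$ and $d>1$ with the following property. From every $n$-vertex graph in $\mathcal C$ one can delete at most $\kappa n^{1-1/d}$ vertices so that the rest falls into two parts, each of size at most $3n/4$, with no edge between them. Examples are trees, planar graphs, graphs excluding a fixed minor [1], and well-shaped finite element meshes with arbitrary grading [20]. Expanders do not have small separators.

The table gives the outcome for classes closed under subgraphs, in the model of Section 1.1.

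| Worst-case cost | Small separators | Otherwise |
|---|---|---|
| Rounds, all linear algorithms | 1 | unbounded |
| Rounds, no cancellation | 1 | at least $k^{1-\epsilon}$ |
| Sequential passes, no cancellation | 2 | at least $k^{1-\epsilon}$ |

These are asymptotic results in exact arithmetic. The polynomial overheads are large, and we make no claim about speed on present machines.

Section 2 presents the parallel algorithms, starting with trees, and Section 3 presents the sequential one. Section 4 proves the lower bound for all linear algorithms. Section 5 proves the stronger bounds without cancellation. Section 6 discusses earlier work and says what is new.

### 1.1 Model Problems and Main Result

Let $G=(V,E)$ be an undirected graph with $n\ge2$ vertices. A real matrix $A$ has *pattern* $G$ if $A_{uv}=0$ whenever $u\ne v$ and $uv\notin E$. The *basis problem* is to compute $[Ax,\dots,A^kx]$. The *polynomial problem* is to compute $\sum_{j=1}^kc_jA^jx$, which has only $n$ outputs. Logarithms are to base 2.

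All algorithms are **linear**: each computed word is a linear combination of entries of $x$ and earlier words. The coefficients and the communication pattern may depend on $A$ in any way, and are precomputed without charge.

An algorithm is **cancellation-free** if one scheme serves all matrices with pattern $G$, and its coefficients are polynomials, with nonnegative coefficients, in the entries of $A$ and the $c_j$. The four algorithms named above are of this kind, and so is multiplication by precomputed powers of $A$.

**Parallel machine.** There are $p\le n$ processors. In one *round*, each processor adds locally computed words into fresh shared accumulators, and then reads some accumulators. A round thus covers a neighbor exchange, a broadcast, or the reduction in a dot product. Using a binary tree for each accumulator, it can be simulated by $O(\log p)$ point-to-point exchange steps.

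An algorithm has *width* $W$ if no processor starts with more than $W$ entries of $x$, delivers more than $W$ rows of the result, or adds or reads more than $W$ words in a round.

**Sequential machine.** Fast memory holds $M$ words. The input starts, and the output ends, in slow memory. We count the words moved.

Our lower bounds charge nothing for arithmetic or for fetching coefficients.

**Theorem 1.** *Let $\mathcal C$ be a class of graphs closed under taking subgraphs.*

**(a)** *Suppose $\mathcal C$ has small separators, of size $O(n^{1-1/d})$. For every $A$ with pattern in $\mathcal C$ and every $k$, the following hold with some $w=O(k^d\log^{2d+1}n)$.*

1. *A cancellation-free algorithm on $n$ processors computes the basis in one round, with width $O(kw)$ and $O(k^2w)$ flops per processor.*
2. *Suppose the rows are partitioned among processors, and each block has at most $\beta$ rows adjacent to other blocks. Then the basis can be computed in three rounds. Each processor moves $O(k(\beta+w))$ words and performs at most twice its conventional flops plus $O(k^2w(\beta+w))$.*
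3. *For some $M=O((k^2w)^{2d})$, a cancellation-free sequential algorithm solves the polynomial problem by reading $A$ twice and moving $O(n+k)$ other words.*

**(b)** *Suppose $\mathcal C$ does not have small separators. Fix integers $C,S\ge1$ and $\epsilon>0$. Each statement below holds for arbitrarily large $k$ and a suitable $G\in\mathcal C$ of maximum degree 3, with $W=M=(k\log n)^C$.*

1. *For almost every $A$ with pattern $G$, no linear algorithm of width $W$ computes the basis in $S$ rounds.*
2. *Every cancellation-free algorithm of width $W$, for either problem, uses at least $k^{1-\epsilon}$ rounds.*
3. *Every cancellation-free sequential algorithm for the polynomial problem moves at least $k^{1-\epsilon}n$ words.*

On graphs of degree 3 the conventional algorithms use $k$ rounds or $O(kn)$ words, so (b2) and (b3) are tight up to $k^\epsilon$.

Part (a2) extends the mesh guarantee of [5], up to constant factors, to matrices with arbitrarily large ghost zones. If $\beta\ge w$ and the surface-to-volume ratio is $o(1/(kw))$, it uses $O(kβ)$ words and $2+o(1)$ times the conventional flops.

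## 2 Parallel Algorithms

We continue the numbering of [5] with two algorithms.

**Parallel Approach 3 (PA3)** routes all interaction between processors through a few *hub* vertices per row. It takes one round.

**Parallel Approach 4 (PA4)** first regroups the surface rows so that each group shares its hubs. It takes three rounds and moves fewer words.

Both compute the *trajectory* $y_v=(x_v,(Ax)_v,\dots,(A^kx)_v)^T$ of every vertex $v$. Let $J$ be the down-shift matrix of order $k+1$. Let $T$ be the block matrix with $T_{uv}=A_{uv}J$, and let $f_v=(x_v,0,\dots,0)^T$. Then
$$y=f+Ty,\qquad\text{so}\qquad y=Rf,\quad R=I+T+\dots+T^k .$$

A *walk* is a sequence $v_0,\dots,v_j$ in which consecutive vertices are equal or adjacent. Its weight is $T_{v_jv_{j-1}}\cdots T_{v_1v_0}$, which is zero if $j>k$. The block $R_{uv}$ is the total weight of the walks from $v$ to $u$.

Correctness will use only that the blocks of $T$ are strictly lower triangular and vanish off the pattern. The algorithms therefore also compute Newton and Chebyshev bases.

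### 2.1 Trees

In a rooted tree, every walk has a unique vertex closest to the root. If the walk has length at most $k$, this vertex is at most $k$ generations above each endpoint. So each row needs to communicate with only $k+1$ vertices, although it may depend on exponentially many.

The same idea applies to any graph with a linear order on its vertices. Let $\mathrm{Hub}(u)$ be the set of vertices $z$ joined to $u$ by a path of length at most $k$ on which $z$ is the highest vertex.

**Lemma 1.** *$R=UL$, where the blocks $U_{uz}$ and $L_{zu}$ are sums of walk weights and vanish unless $z\in\mathrm{Hub}(u)$.*

*Proof.* Let $L_{zv}$ sum the walks from $v$ to $z$ in which all vertices before the last are lower than $z$. Let $U_{uz}$ sum the walks from $z$ to $u$ with no vertex higher than $z$. Cutting a walk at the first visit to its highest vertex writes it uniquely as a walk of the first kind followed by one of the second. □

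### 2.2 General Graphs

We now find an order with small hub sets, unless $G$ contains an obstruction.

A graph $H$ is an **$s$-minor** of $G$ if $G$ has disjoint connected *branch sets* $B_a$, one for each vertex $a$ of $H$, such that $|B_a|\le s$ and an edge joins $B_a$ to $B_b$ whenever $ab$ is an edge of $H$. Let $h_s(G)$ be the largest $h$ such that every graph with at most $h$ vertices and maximum degree at most 3 is an $s$-minor of $G$.

**Lemma 2.** *Let $0<\theta\le1$, and put*
$$\rho=2k(\lceil\log_{1+\theta}n\rceil+1),\qquad s=3\rho,\qquad q=s\,h_s(G).$$
*For every $X\subseteq V$ with $|X|\ge2s$ there are a set $Q\subseteq V$ with $|Q|\le q$ and a partition $X=Y\sqcup Y'\sqcup Z$ such that*
$$|Y|\le\tfrac34|X|,\qquad |Y'\cup Z|\le\tfrac34|X|,\qquad |Z|\le\theta|X|,$$
*and no path of length at most $2k$ in $G-Q$ joins $Y$ to $Y'$.*

*Proof.* Fix a graph $H$ with $h_s(G)+1$ vertices and maximum degree at most 3 that is not an $s$-minor of $G$. We maintain branch sets for an induced subgraph of $H$, and let $Q$ be their union. This subgraph is never all of $H$, so $|Q|\le q$.

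Start with no branch sets and $Y=X$. We preserve three invariants:

- $Y\cap Q=\emptyset$;
- $|Z|\le\theta|Y'|$;
- no path of length at most $2k$ in $G-Q$ joins $Y$ to $Y'$.

While $|Y|>\frac34|X|$, choose a vertex $a$ of $H$ that has no branch set. Consider the branch sets $B$ of its neighbors, of which there are at most three. For each, let $N_B(r)$ be the number of vertices of $Y$ within distance $r$ of $B$ in $G-(Q\setminus B)$.

*Case 1: $N_B(\rho)>\frac23|Y|$ for every such $B$.* Some $v\in Y$ is then within distance $\rho$ of all of them. Take a shortest path from $v$ to each, and omit its last vertex. Together with $v$, these paths form a connected set $B_a$ of at most $3\rho$ vertices, disjoint from $Q$. Add this branch set, and move $B_a\cap Y$ to $Y'$. The moved vertices now lie in $Q$, so the invariants persist.

*Case 2: $N_B(\rho)\le\frac23|Y|$ for some such $B$.* There is an $r\in\{0,2k,\dots,\rho-2k\}$ with
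$$N_B(r+2k)\le(1+\theta)N_B(r).$$
Otherwise we would have $N_B(2k)\ge1$, and then $N_B(\rho)\ge n$. Move the vertices of $Y$ at distance at most $r$ from $B$ to $Y'$, and those at distance in $(r,r+2k]$ to $Z$. Then discard the branch set $B$.

The first two invariants clearly persist. For the third, consider a path of length at most $2k$ in $G-(Q\setminus B)$ that starts in the new $Y$. It stays at distance more than $r$ from $B$, so it meets neither $B$ nor a new member of $Y'$. It therefore avoids the old $Q$, and cannot reach an old member of $Y'$ either.

Case 1 shrinks $Y$, and Case 2 occurs at most as often as Case 1, so the process ends. The last step removes from $Y$ either at most $s\le|X|/2$ vertices or at most two thirds of it. Hence the final $Y$ has more than $|X|/4$ vertices. □

For our algorithms we fix
$$\Lambda=\lceil\log_{5/4}n\rceil,\qquad \theta=\frac1{20\Lambda},\qquad w=20q(1+\log n). \tag{1}$$
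Thus $s=O(k\log^2n)$ and $w=O(k\,h_s(G)\log^3n)$.

Given $X\subseteq V$ and a threshold $b\ge20q$, we build a *splitting tree*. Each node $\tau$ carries a set $X_\tau$, and the root carries $X$. If $|X_\tau|\le b$, then $\tau$ is a leaf. Otherwise we apply Lemma 2 to $X_\tau$ in $G$, record the set $Q_\tau$, and give $\tau$ three children carrying $Y\cup Z$, $Y'\cup Z$ and $Z$.

**Lemma 3.** *The splitting tree has depth at most $\Lambda$ and at most $10|X|/b$ internal nodes.*

*Proof.* A child has at most $4/5$ the size of its parent, which bounds the depth. The three children together have at most $1+2\theta$ times the size of their parent. So any set of nodes, none an ancestor of another, has total size at most $(1+2\theta)^\Lambda|X|\le2|X|$.

The nodes with size in $(b(5/4)^j,\,b(5/4)^{j+1}]$ form such a set. There are therefore at most $2(4/5)^j|X|/b$ of them. Sum over $j\ge0$. □

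**Lemma 4.** *Every graph has an order in which $|\mathrm{Hub}(u)|\le w$ for all $u$.*

*Proof.* Let $X^{(0)}=V$. Build the splitting tree of $X^{(j)}$ with $b=20q$, and let $X^{(j+1)}$ be the union of its sets $Q_\tau$. By Lemma 3, $|X^{(j+1)}|\le|X^{(j)}|/2$. So at most $1+\log n$ of these sets are nonempty. They need not be nested.

Define the *level* of $v$ as the largest $j$ with $v\in X^{(j)}$. Order the vertices by increasing level, breaking ties arbitrarily.

A hub of $u$ at level $j$ lies in $X^{(j)}$, and is joined to $u$ by a path of length at most $k$ that avoids $X^{(j+1)}$. Any two such hubs are therefore within distance $2k$ in $G-Q_\tau$, for every internal node $\tau$ of the $j$-th tree. So if they all lie in $X_\tau$, they cannot meet both $Y$ and $Y'$, and they all lie in one child. Descending to a leaf shows that there are at most $20q$ of them. □

### 2.3 One Round

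Give processor $i$ a set $V_i=D_i\sqcup X_i$, consisting of an *interior* $D_i$ and a *surface* $X_i$. The sets $V_i$ must cover $V$. A vertex of $D_i$ must lie in no other $V_j$ and have all its neighbors in $V_i$. Each entry $x_v$ is held by one processor whose set contains $v$.

Row blocks are an example of such a *distribution*, and so is $V_i=X_i=\{i\}$. Write $D=\bigcup D_i$, $X=\bigcup X_i$ and $\beta=\max|X_i|$.

Cutting walks at their first visit to $X$ gives
$$g=f_X+T_{XD}(I-T_{DD})^{-1}f_D,\qquad y_X=R_{XX}\,g. \tag{2}$$
The rows of $y=f+Ty$ indexed by $D$ give
$$y_D=(I-T_{DD})^{-1}(f_D+T_{DX}y_X). \tag{3}$$

The matrix $T_{DD}$ is block diagonal over the $D_i$. Hence $g=\sum_ig^{(i)}$, where $g^{(i)}$ is supported on $X_i$. Processor $i$ obtains $g^{(i)}$ by a *local sweep*, that is, $k$ ordinary multiplications using only entries of $A$ inside $V_i$. A second sweep evaluates (3). Let $F_i$ bound the flops in one sweep. For row blocks, we may take $F_i$ to be the processor's conventional flop count.

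```
Alg PA3 (code for processor i)
  ... U and L come from Lemma 1, with the order of Lemma 4
  compute g^(i) by a local sweep
  for every hub z of a vertex of X_i
      add  Σ_{v in X_i} L_zv g^(i)_v  into the accumulators t_z
  read these t_z                       ... now t = Lg
  for every u in X_i, set y_u = Σ_z U_uz t_z
  compute y on D_i by a local sweep    ... equation (3)
```

### 2.4 Three Rounds with Less Bandwidth

PA3 may move $w$ trajectories for each surface row. To remove this factor, build the splitting tree of $X$ with $b=\max(\beta,20q)$. By Lemma 3 it has at most $1+20|X|/b\le21p$ leaves. Assign at most 21 leaves to each processor.

Let $G_\tau$ be $G$ with the sets $Q$ of all proper ancestors of $\tau$ deleted. Let $R^\tau$ sum the walks in $G_\tau$, with zero rows and columns at deleted vertices. Let $P_\tau$ be the coordinate projection onto $X_\tau$.

If $\tau$ is internal, its three children share one matrix $R'$, and
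$$R^\tau=U^\tau L^\tau+R'.$$
Here $L^\tau$ sums the walks in $G_\tau$ that end at their first visit to $Q_\tau$, and $U^\tau$ consists of the block columns of $R^\tau$ indexed by $Q_\tau$. By Lemma 2, $R'$ has no nonzero block between $Y$ and $Y'$. Numbering the children 1, 2, 3, we get
$$P_\tau R'P_\tau=P_1R'P_1+P_2R'P_2-P_3R'P_3,\qquad P_\tau=P_1+P_2-P_3 .$$

Give each node a sign $e_\tau$. The root has sign $+1$, the first two children inherit their parent's sign, and the third reverses it. With $\eta$ ranging over leaves, induction gives
$$R_{XX}=\sum_{\tau\text{ internal}}e_\tau P_\tau U^\tau L^\tau P_\tau+\sum_\eta e_\eta P_\eta R^\eta P_\eta,\qquad e_\tau P_\tau=\sum_{\eta\text{ below }\tau}e_\eta P_\eta. \tag{4}$$

```
Alg PA4 (code for processor i)
  ... η runs over this processor's leaves, τ over the proper ancestors of η
  compute g^(i) by a local sweep
  Round 1: add g^(i) into g;  read each P_η g
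  Round 2: add e_τ e_η L^τ P_η g into t_τ;  read each t_τ
           ... now t_τ = L^τ P_τ g, by (4)
  Round 3: add e_η P_η (R^η P_η g + Σ_τ U^τ t_τ) into y_X;  read y on X_i
           ... now y_X = R_XX g, by (4)
  compute y on D_i by a local sweep
```

### 2.5 Summary of Parallel Complexity

**Theorem 2.** *For every graph $G$, every $A$ with pattern $G$, and every distribution, PA3 and PA4 compute the basis. Their costs for processor $i$ are as follows, with $w$ given by (1). PA3 is cancellation-free.*

| | Rounds | Words | Flops |
|---|---|---|---|
| PA3 | 1 | $O(k\beta w)$ | $2F_i+O(k^2\beta w)$ |
| PA4 | 3 | $O(k(\beta+w))$ | $2F_i+O(k^2(\beta+w)w)$ |

*Proof.* Correctness follows from Lemma 1 and equations (2)–(4). A trajectory has $k+1$ words, and multiplying it by a block takes $O(k^2)$ flops. In PA3 a processor uses at most $\beta w$ blocks each of $L$ and $U$. All their entries are sums of products of entries of $A$.

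In PA4 a leaf has at most $b=O(\beta+w)$ vertices, and its ancestors supply at most $q\Lambda=O(w)$ trajectories $t_\tau$. The products with $L^\tau$ and $U^\tau$ therefore use $O(bw)$ blocks. So does the product with $P_\eta R^\eta P_\eta$, if we apply Lemma 1 to $G_\eta$, because deleting vertices only shrinks hub sets. □

### 2.6 Graphs with Small Separators

**Lemma 5.** *Let $\mathcal C$ be closed under taking subgraphs.*

*(i) If $\mathcal C$ has separators of size $O(n^{1-1/d})$, then $h_s(G)=O(s^{d-1})$ for $G\in\mathcal C$.*

*(ii) If $\mathcal C$ does not have small separators, then for every $a\ge1$ there are arbitrarily large $s$ such that $h_s(G)\ge s^a$ for some $G\in\mathcal C$.*

*Proof.* (i) Recursive separation shows that an $m$-vertex graph in $\mathcal C$ has treewidth $O(m^{1-1/d})$. Let $h=h_s(G)$. Cubic expanders provide a graph with at most $h$ vertices and treewidth $\Omega(h)$ [10]. Its branch sets induce a subgraph of $G$ with at most $hs$ vertices. Taking minors cannot increase treewidth, so $h=O((hs)^{1-1/d})$, which is the claim.

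(ii) Suppose instead that $h_s(G)<s^a$ for all $G\in\mathcal C$ and all large $s$. For large $n$, apply Lemma 2 with $X=V$, $k=1$ and $\theta=n^{-1/(a+2)}$. Then $Q\cup Z$ separates $Y$ from $Y'\setminus Q$. Its size is at most $s^{a+1}+\theta n=O(n^{1-1/(a+3)})$, so $\mathcal C$ has small separators. □

By (i), $w=O(k^d\log^{2d+1}n)$. Theorem 2 now gives **Theorem 1(a1)**, using $V_i=X_i=\{i\}$, and **Theorem 1(a2)**, using row blocks.

The next lemma is the standard division of a graph by separators [9].

**Lemma 6.** *Under the hypothesis of Theorem 1(a), for every sufficiently large $m$, each $G\in\mathcal C$ has a distribution with $|V_i|\le m$ and $\sum_i|X_i|=O(n/m^{1/d})$.*

*Proof.* Repeatedly split a largest piece with more than $m$ vertices, keeping the separator in both halves. Every edge remains inside some piece, so we may let $D_i$ consist of the vertices lying only in $V_i$.

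For large $m$, each half has at most $5/6$ the size of its parent. Splitting all pieces with size in $(m(6/5)^j,\,m(6/5)^{j+1}]$ multiplies the total size by at most $1+\kappa(m(6/5)^j)^{-1/d}$. Hence $\sum|V_i|-n=O(n/m^{1/d})$. The sum $\sum|X_i|$ is at most twice this excess. □

A few more rounds remove the dependence of the width on $n$. We use the following known result: for a class as in Theorem 1(a), there is a constant $K$ such that every member has an order with $|\mathrm{Hub}(u)|\le K^k$. This is [24, Corollary 5.3], which applies by [6].

**Corollary 1.** *Under the hypothesis of Theorem 1(a), the basis can be computed on $n$ processors in five rounds with width $k^{O(1)}$, for $k\ge2$.*

*Proof.* Apply Lemma 6 with $m=O(K^{kd})$, chosen so that $\sum|X_i|\le n/K^k$. Create a virtual processor for each pair $(v,i)$ with $v\in V_i$. Using the order just quoted, also create one for each pair $(v,z)$ with $v\in X$ and $z\in\mathrm{Hub}(v)$. There are at most $3n$ in all, so each real processor simulates at most three.

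The two local sweeps solve systems $y=f+Ty$ on $V_i$, with respectively the columns and the rows of $T$ indexed by $X_i$ set to zero. The processors $(v,i)$ perform each sweep in one round by PA3. The width is $k^{O(1)}$, because $\log m=O(k)$.

Between the sweeps, three rounds accumulate $g$, then $t=Lg$, then $y_X$. Processor $(v,z)$ reads $g_v$, adds $L_{zv}g_v$ into $t_z$, reads $t_z$, and adds $U_{vz}t_z$ into $y_v$. □

## 3 Sequential Algorithms

The sequential algorithm runs PA3 one piece at a time. Take the distribution of Lemma 6 with $m=\Theta((k^2w)^d)$. The matrix entries and trajectories of one piece fit in $M=O(m^2)$ words.

```
Alg SA4
  for each piece i
      read x on V_i, and the entries of A in the rows and columns of D_i
      compute g^(i) and add it to g in slow memory
  compute y_X = (ULg)_X       ... fetch each operand when it is needed
  for each piece i
      read the same data again, and y on X_i
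      compute y on D_i, and write Σ_j c_j A^j x on V_i
```

Each pass reads each nonzero of $A$ at most once. The middle step performs $O(k^2w|X|)=O(n)$ flops and moves $O(1)$ words per flop. The remaining traffic is $O(n+k+k\sum|X_i|)=O(n+k)$. The algorithm is cancellation-free, which proves **Theorem 1(a3)**. Writing out the whole basis would add only its $kn$ entries.

## 4 A Lower Bound for All Linear Algorithms

By Lemma 5(ii), a class without small separators contains a stretched copy of any degree-3 network of size polynomial in the stretch.

**Lemma 7.** *Let $H$ be an acyclic directed graph whose underlying graph has maximum degree at most 3 and is an $s$-minor of $G$. Then $G$ has a subgraph $G'$ with at most $s|V(H)|$ vertices, obtained from $H$ by replacing each arc with a path of at most $2s$ edges.*

*Proof.* For each arc of $H$, choose one edge joining the corresponding branch sets. Each branch set then has at most three attachment points. A spanning tree of the branch set has a vertex whose tree paths to these points meet only at that vertex. Keep these paths and the chosen edges. □

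Orient $G'$ as $H$ is oriented. Call $A$ *oriented* if $A_{vu}=0$ unless $u\to v$ is an arc of $G'$. For a directed path $P$, let $A^P$ be the product of the entries on its arcs. If $A$ is oriented and $P$ is the only directed path from $u$ to $v$, then $(A^j)_{vu}$ equals $A^P$ when $j$ is the length of $P$, and is zero otherwise.

**Theorem 3.** *Suppose $h_s(G)\ge2(\ell+1)2^\ell$ and $k\ge2s(2\ell+1)$. Then $G$ has a subgraph $G'$, of maximum degree 3 and with $n\le k2^\ell$ vertices, with the following property. For almost every $A$ with pattern $G'$, any linear algorithm of width $W$ that computes the basis in $S$ rounds satisfies*
$$S+1\ \ge\ \frac{\ell}{2\log(9k^3W^2)} .$$

*Proof.* Put $t=2^\ell$. Take the butterfly network with $t$ inputs and $\ell$ stages. Split each vertex into an entrance and an exit, joined by an arc. The result $H$ has $2(\ell+1)t$ vertices and maximum degree 3. Let $G'$ come from Lemma 7. Each input is joined to each output by a unique directed path in $G'$, of length at most $k$.

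The butterfly has $\ell t/2$ two-by-two switches. Setting each one straight or crossed selects $t$ disjoint input-output paths. For each setting, multiply the $t$ entries of $A,\dots,A^k$ that correspond to these paths.

On oriented matrices, these $2^{\ell t/2}$ products are distinct monomials. They are therefore linearly independent over $\mathbb Q$ as polynomials in all entries of the pattern. For almost every $A$ those entries are algebraically independent. The values of the products are then linearly independent over $\mathbb Q$ as well.

Now consider an algorithm for such an $A$. We may assume $S+1\le k$, since otherwise the claim is immediate. Each word that a processor adds or outputs is a linear combination of its at most $(S+1)W$ inputs and words read. It produces at most $(S+k)W$ such words. So the algorithm is described by
$$N\le2k^2W^2n\le2k^3W^2t \tag{5}$$
real coefficients.

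Every entry of every $A^j$ is an integer polynomial of degree at most $S+1$ in these coefficients. Hence all products of $t$ entries lie in the $\mathbb Q$-span of the monomials of degree at most $t(S+1)$ in $N$ numbers. Using $\binom{N+u}{u}\le(e(1+N/u))^u$, we obtain
$$2^{\ell t/2}\le\binom{N+t(S+1)}{t(S+1)}\le(9k^3W^2)^{t(S+1)}.$$
Taking logarithms finishes the proof. □

**Proof of Theorem 1(b1).** Fix $a>(S+1)(4C+14)$. Put $\ell=\lceil a\log s\rceil$ and $k=2s(2\ell+1)$. By Lemma 5(ii), Theorem 3 applies to some member of $\mathcal C$ for arbitrarily large $s$. For large $s$ we have $k\log n\le s^2$, so $9k^3W^2\le s^{2C+7}$. An $S$-round algorithm would then give $S+1\ge a/(4C+14)$, a contradiction. □

## 5 Lower Bounds without Cancellation

Theorem 3 cannot give more than $O(\log n)$ rounds. To reach $k^{1-\epsilon}$, we use a network with very many long paths, few of which share any long stretch. It is a variant of Hesse's construction [12].

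### 5.1 The Network

Fix integers $r,\gamma,s\ge2$, and put
$$\ell=r\gamma,\qquad \mu=rs^2+1,\qquad n_0=\mu^{2\gamma},\qquad \lambda=4s^2,\qquad \sigma=\gamma\lambda,\qquad k=\ell\lambda .$$

The directed graph $\Gamma$ has layers $0,\dots,2\ell-1$, each a copy of $(\mathbb Z_\mu^2)^\gamma$. From every vertex in a layer $i<2\ell-1$ there are $s$ arcs to layer $i+1$. The arc of *type* $v\in\{1,\dots,s\}$ adds $(v,v^2)$ to coordinate pair number $i\bmod\gamma$.

A *critical path* starts in a layer below $\ell$, has $\ell$ arcs, and uses types that depend only on the layer modulo $\gamma$. There are $\ell n_0s^\gamma$ critical paths.

To reduce the degree to 3, replace each vertex by a directed chain of $2s$ vertices. The first $s$ receive the incoming arcs and the last $s$ emit the outgoing arcs, one each. Critical paths now start and end at the $s$-th vertex of a chain. Call this graph $H$. It has $4s\ell n_0$ vertices.

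Suppose $H$ is an $s$-minor of a graph in $\mathcal C$, and let $G'$ come from Lemma 7. Then $G'$ has $n\le kn_0$ vertices.

**Lemma 8.** *The critical paths in $G'$ have the following properties.*

1. *Each is the only directed path between its ends, and has between $\ell$ and $k$ arcs.*
2. *Two vertices that are at least $\sigma$ arcs apart on a critical path lie together on at most $\ell$ critical paths.*
3. *For each vertex $u$ and integer $j$, at most $s^\gamma$ critical paths through $u$ have exactly $j$ arcs before $u$. The same holds with "after" in place of "before".*

*Proof.* (1) Suppose a critical path uses type $v$ in some coordinate pair, and another path with the same ends uses types $v_1,\dots,v_r$ there. Then $\sum v_i=rv$ and $\sum v_i^2=rv^2$ modulo $\mu$. All four numbers are below $\mu$, so these are equalities of integers. Hence $\sum(v_i-v)^2=0$, and the paths coincide. Each step in $\Gamma$ takes at most $2s$ arcs in $H$, and so at most $\lambda$ arcs in $G'$.

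(2) Assign each vertex of $G'$ to the vertex of $\Gamma$ on whose subdivided chain, or inside whose outgoing arc, it lies. At most $\lambda$ vertices of a path are assigned to the same vertex of $\Gamma$. So the two given vertices are assigned to vertices at least $\gamma$ layers apart.

Between them, each coordinate pair takes a known number $j\in[1,r]$ of steps. Its first coordinate changes by $jv<\mu$, which determines the type $v$. Only the starting layer remains free.

(3) Fix the $\gamma$ types. The critical paths through $u$ with these types are segments of one directed path. Each is determined by either of its ends. □

### 5.2 Circuits

A cancellation-free algorithm for the polynomial problem yields a *circuit*. This is an acyclic network whose sources are the entries of $x$, and whose other nodes are linear combinations of earlier nodes. Each wire is labeled by a polynomial with nonnegative coefficients.

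Restrict to oriented $A$, and delete the wires whose labels become zero. Call a wire *active* if its label involves an entry of $A$.

**Lemma 9.** *Suppose $s^\gamma\ge\ell$, and a circuit for the polynomial problem on $G'$ has at most $n_0s^\gamma/2$ active wires. Then some route from a source to an output contains more than $r/\lambda$ active wires. Moreover, the circuit has at least $nk/(2\gamma^2\lambda^4)$ nodes other than sources.*

*Proof.* Let $P$ be a critical path from $a$ to $b$ with $j$ arcs. The coefficient of $x_a$ in output $b$ is the monomial $c_jA^P$. It is also the sum, over all routes from $x_a$ to that output, of the products of their labels. Nothing cancels, so each such product is a positive multiple of $c_jA^P$.

Fix one route for each $P$. Up to positive constants, its labels are monomials that partition the variables of $c_jA^P$.

*Step 1: many routes have many active wires.* Call a wire *long* if its label is a monomial containing at least $\sigma$ arcs. By Lemma 8(2), a long wire lies on at most $\ell$ chosen routes. So at least half of the $\ell n_0s^\gamma$ chosen routes contain no long wire. Each of these contains more than $\ell/\sigma=r/\lambda$ active wires.

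*Step 2: a node $z$ lies on at most $\sigma s^\gamma$ chosen routes.* For each $P$ routed through $z$, let $\phi_P$ and $\psi_P$ be the monomials collected before and after $z$. Write $|\phi|$ for the number of arcs in a monomial $\phi$. Write $\partial\phi$ for the formal sum of $v-u$ over its arcs $u\to v$.

Take two such paths, $P$ from $a$ to $b$ and $P'$ from $a'$ to $b'$. Follow the route of $P$ up to $z$, and the route of $P'$ from there on. Since nothing cancels, $\phi_P\psi_{P'}=c_jA^{P''}$ for some directed path $P''$ from $a$ to $b'$ with $j$ arcs. This has two consequences.

- We have $a+\partial\phi_P=b'-\partial\psi_{P'}=a'+\partial\phi_{P'}$. So the formal sum $\Phi=a+\partial\phi_P$ is the same for all $P$ routed through $z$.
- Every product $\phi_P\psi_{P'}$ contains exactly one variable $c_j$, and $j=|\phi_P|+|\psi_{P'}|$. Either all the $\psi_P$ contain such a variable, and then $|\phi_P|$ is independent of $P$; or all the $\phi_P$ do, and then $|\psi_P|$ is independent of $P$.

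Write $P=(u_0,\dots,u_j)$. Put $\chi_i=1$ if its $i$-th arc is in $\phi_P$, and $\chi_i=0$ otherwise. Also put $\chi_0=1$ and $\chi_{j+1}=0$. Then
$$\Phi=\sum_{i=0}^j(\chi_i-\chi_{i+1})\,u_i\ne0 .$$
Let $u$ and $u'$ be the first and last vertices with nonzero coefficient. They do not depend on $P$, because $G'$ is acyclic. All arcs of $P$ before $u$ are in $\phi_P$, and all arcs after $u'$ are in $\psi_P$.

If $u$ and $u'$ are at least $\sigma$ arcs apart on some $P$, then Lemma 8(2) allows at most $\ell\le s^\gamma$ routes through $z$.

Otherwise, for every $P$, the number of arcs before $u$ lies in $(|\phi_P|-\sigma,\,|\phi_P|]$. Likewise, the number of arcs after $u'$ lies in $(|\psi_P|-\sigma,\,|\psi_P|]$. One of these two intervals is independent of $P$, so Lemma 8(3) allows at most $\sigma s^\gamma$ routes.

*Step 3: counting.* Each route from Step 1 passes through more than $r/\lambda$ nodes that are not sources. By Step 2, the number of such nodes is at least
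$$\frac{(\ell n_0s^\gamma/2)(r/\lambda)}{\sigma s^\gamma}=\frac{k^2n_0}{2\gamma^2\lambda^4}\ge\frac{nk}{2\gamma^2\lambda^4}.\qquad\square$$

### 5.3 Proof of Theorem 1(b2) and (b3)

Fix an integer $a\ge9/\epsilon$, and put
$$r=s^a,\qquad \gamma=(a+3)(2C+3)+1 .$$
The size of $H$ is bounded by a fixed power of $s$. So by Lemma 5(ii), $G'\in\mathcal C$ exists for arbitrarily large $s$.

We have $k=4\gamma s^{a+2}$ and $\log n=O(\log s)$. For large $s$ it follows that $k\log n\le s^{a+3}$, and hence
$$s^\gamma\ge\ell,\qquad 2k^2W^2n\le2k^3W^2n_0\le n_0s^\gamma/2,\qquad k^\epsilon\ge s^9. \tag{6}$$

**Parallel algorithms.** An algorithm for the basis gives one for the polynomial problem with no further communication, so consider the latter. Suppose it uses $S<k$ rounds.

Express each word added or output directly in terms of the processor's inputs and the words it has read. Wires into accumulators have label 1. By the count in (5), there are at most $2k^2W^2n$ active wires, and a route contains at most $S+1$ of them. By (6) and Lemma 9,
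$$S+1>\frac r\lambda=\frac k{16\gamma s^4}.$$
Thus $S\ge k^{1-\epsilon}$ for large $s$.

**Sequential algorithms.** Suppose an algorithm moves $N<kn$ words. As in [14], divide its execution into phases of $M$ transfers. As nodes take the sources, the words written to slow memory, and the words in fast memory at the end of each complete phase.

At most $2N$ nodes are not sources. Each is a linear combination of at most $2M$ earlier nodes: those present at the start of its phase and those read during it. So there are at most $4MN\le2k^2W^2n$ wires. By (6) and Lemma 9,
$$N\ge\frac{nk}{4\gamma^2\lambda^4}=\frac{nk}{1024\gamma^2s^8}\ge k^{1-\epsilon}n$$
for large $s$. This completes the proof of Theorem 1. □

We do not know whether (b2) and (b3) remain true when cancellation is allowed. For that case we have proved only (b1).

## 6 Related Work

Ghost zones for sparse matrix powers are developed in [5], which also surveys their history. Leiserson, Rao and Toledo [19] introduced *blocking covers*, which delete a few vertices and restore their effect with precomputed coefficients. Our hubs descend from this idea.

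Plotkin, Rao and Smith [21] constructed related decompositions for graphs that exclude shallow minors, with out-of-core relaxation as an application. We regard the substance of Theorem 1(a3) as due to [19, 21], and include it to complete the dichotomy. Knight, Carson and Demmel [17] gave a parallel form of blocking covers for matrices supplied as a well-partitioned part plus a low-rank part. PA3 and PA4 need no such splitting.

Lemma 2 adapts the procedure of [1, 21], which alternately adds and discards branch sets. The use of a degree-3 target graph in that procedure appears in [18], and the choice of radius is ball growing [2]. Bousquet et al. [4] study closely related bounded-radius parameters. Lemma 5 is a version of the known equivalence between small separators and polynomial expansion [6, 8, 21].

The best possible bound on the size of hub sets is the weak coloring number of Kierstead and Yang [16]. It is polynomial in $k$ for graphs excluding a fixed minor [13]. For classes with small separators it can be exponential in $k$ [7], and is at most exponential [24]. Lemma 4 obtains a polynomial bound by admitting factors of $\log n$.

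Hong and Kung [14] proved sequential communication lower bounds for meshes. Solomonik, Carson, Knight and Demmel [23] proved tradeoffs among synchronization, bandwidth and work for Krylov bases on meshes. Both concern schedules of a fixed dependency graph, so they do not cover blocking covers or other precomputation.

Theorem 3 uses the dimension argument of Shoup and Smolensky [22]. The network of Section 5.1 comes from lower bounds for shortcut sets [11, 12]. Bernstein et al. [3] show that, for reachability, those arguments fail once auxiliary vertices are allowed. Our circuits do have auxiliary nodes, and the argument survives because each arc carries its own variable. Exchanging halves of two routes, as in Lemma 9, is a standard device for monotone circuits [15].

To our knowledge, the new results are the parallel algorithms for all classes with small separators, the three lower bounds for all other subgraph-closed classes, and the resulting characterization.

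## References

[1] N. Alon, P. Seymour, R. Thomas. A separator theorem for nonplanar graphs. *J. Amer. Math. Soc.* 3, 1990.

[2] B. Awerbuch. Complexity of network synchronization. *J. ACM* 32, 1985.

[3] A. Bernstein et al. Reviving Thorup's shortcut conjecture. arXiv:2510.24954.

[4] N. Bousquet, W. Cames van Batenburg, L. Esperet, G. Joret, P. Micek. Shallow brambles. arXiv:2502.04177.

[5] J. Demmel, M. Hoemmen, M. Mohiyuddin, K. Yelick. Avoiding communication in computing Krylov subspaces. Report UCB/EECS-2007-123, 2007.

[6] Z. Dvořák, S. Norin. Strongly sublinear separators and polynomial expansion. *SIAM J. Discrete Math.* 30, 2016.

[7] Z. Dvořák, J. Pekárek, T. Ueckerdt, Y. Yuditsky. Weak coloring numbers of intersection graphs. *SoCG*, 2022.

[8] L. Esperet, J.-F. Raymond. Polynomial expansion and sublinear separators. *European J. Combin.* 69, 2018.

[9] G. Frederickson. Fast algorithms for shortest paths in planar graphs, with applications. *SIAM J. Comput.* 16, 1987.

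[10] M. Grohe, D. Marx. On tree width, bramble size, and expansion. *J. Combin. Theory B* 99, 2009.

[11] S.-E. Huang, S. Pettie. Lower bounds on sparse spanners, emulators, and diameter-reducing shortcuts. *SIAM J. Discrete Math.* 35, 2021.

[12] W. Hesse. Directed graphs requiring large numbers of shortcuts. *SODA*, 2003.

[13] J. van den Heuvel, P. Ossona de Mendez, D. Quiroz, R. Rabinovich, S. Siebertz. On the generalised colouring numbers of graphs that exclude a fixed minor. *European J. Combin.* 66, 2017.

[14] J.-W. Hong, H. T. Kung. I/O complexity: the red-blue pebble game. *STOC*, 1981.

[15] M. Jerrum, M. Snir. Some exact complexity results for straight-line computations over semirings. *J. ACM* 29, 1982.

[16] H. Kierstead, D. Yang. Orderings on graphs and game coloring number. *Order* 20, 2003.

[17] N. Knight, E. Carson, J. Demmel. Exploiting data sparsity in parallel matrix powers computations. *PPAM*, 2013.

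[18] M. Krivelevich. Expanders – how to find them, and what to find in them. *Surveys in Combinatorics*, 2019.

[19] C. Leiserson, S. Rao, S. Toledo. Efficient out-of-core algorithms for linear relaxation using blocking covers. *J. Comput. System Sci.* 54, 1997.

[20] G. Miller, S.-H. Teng, W. Thurston, S. Vavasis. Geometric separators for finite-element meshes. *SIAM J. Sci. Comput.* 19, 1998.

[21] S. Plotkin, S. Rao, W. Smith. Shallow excluded minors and improved graph decompositions. *SODA*, 1994.

[22] V. Shoup, R. Smolensky. Lower bounds for polynomial evaluation and interpolation problems. *Comput. Complexity* 6, 1997.

[23] E. Solomonik, E. Carson, N. Knight, J. Demmel. Tradeoffs between synchronization, communication, and computation in parallel linear algebra computations. *SPAA*, 2014.

[24] Strong coloring numbers and shallow minors. arXiv:2612.20039, 2026.
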